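\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\while}{\texttt{while}\ }
\newcommand{\Do}{\ \texttt{do}\ }
\newcommand{\If}{\texttt{if}\ }
\newcommand{\Then}{\ \texttt{then}\ }
\newcommand{\Else}{\ \texttt{else}\ }
\renewcommand{\top}{\mathsf{T}}
\renewcommand{\bot}{\mathsf{F}}
\newcommand{\comp}{\mathbin{;}}
\newcommand{\gp}[2]{(#1\,|\,#2)}

\begin{document}

\title{Well structured programs and hyperbolic laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Goldblatt and Jackson proved that strict deterministic propositional dynamic logic becomes highly undecidable once it can test programs for equivalence. We study this logic on the free frame of a finite set of length-preserving laws, possibly under finite-state control, assuming that the atomic programs act injectively. We show that it is decidable whenever the frame is hyperbolic in the sense of Gromov. By contrast, the logic with union and star is decidable when the frame has finite tree-width and is $\Pi^1_1$-complete otherwise. If the laws are commutations, then hyperbolicity is also necessary for the strict logic, so the square grid is the only obstruction. On the free frame of idempotent programs obeying the braid relations of a finitely generated Coxeter group, the strict logic is decidable exactly when the group is hyperbolic, and the unrestricted logic exactly when it is virtually free.
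\end{abstract}

\maketitle

\section{Introduction}
Choice enters dynamic logic in two places: in the atomic programs, and in the control constructions of union and star. Removing it from the first gives deterministic propositional dynamic logic, \textsf{DPDL}. Removing it from both, so that control passes only through conditionals and \texttt{while} loops, gives the strict logic \textsf{SDPDL}. Halpern and Reif \cite{HR} showed that the second restriction lowers the complexity from \texttt{EXPTIME} to \texttt{PSPACE}. It is natural to ask whether it can do more, and turn an undecidable logic into a decidable one.

The obvious candidate was the deterministic logic with intersection, \textsf{DIPDL}. Harel's proof of its high undecidability \cite{har} explores a grid with a program of the form $(x\cup y)^*$, which the strict fragment \textsf{SDIPDL} lacks. Goldblatt and Jackson \cite{GJ} showed that \textsf{SDIPDL} is nevertheless $\Pi^1_1$-hard. Two nested loops are enough to visit a quadrant, and their test $p\bowtie q$ for program equivalence can make the two directions commute. Nakamura \cite{nak} has since obtained undecidability even for the emptiness of deterministic while programs with a loop operator.

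In these arguments the formula is free to impose equivalences between programs, and it imposes those of a square grid. In this article we fix the equivalences in advance, as a finite set of laws. Formulas are evaluated on the \emph{free frame}, in which two sequences of atomic programs have the same result only if the laws force it. Which laws leave the strict logic decidable?

For logics that can inspect every state, the expected boundary is resemblance to a tree. The monadic theory of a Cayley graph is decidable precisely for virtually free groups \cite{MS,KL}. Thiagarajan and Yang \cite{TY} conjectured that for the unfolding of a finite safe Petri net, decidability of the monadic theory amounts to the absence of a certain kind of grid. Chalopin and Chepoi \cite{CC} refuted this, and showed that for the graph of configurations the criterion is finite tree-width. Negative curvature is no protection, since tiling problems are undecidable in the hyperbolic plane \cite{rob} and on every hyperbolic group that is not virtually free \cite{bar}. Questions about one or two paths can be easier, as with equivalence of programs having only Boolean tests \cite{zak} and with snake tilings \cite{AB,BS}. A strict formula with nested tests, however, starts infinitely many computations, and these can interact.

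We show that for well structured programs negative curvature does suffice. The following statements concern the free frame of a finite set of length-preserving laws, with optional finite-state control, on which the atomic programs act injectively.
\begin{itemize}
\item If the frame is hyperbolic, then \textsf{SDIPDL} is decidable on it (Theorem \ref{thm:main}).
\item \textsf{DPDL} and \textsf{DIPDL} are decidable on it if it has finite tree-width, and are $\Pi^1_1$-complete otherwise (Theorem \ref{thm:full}).
\item If the laws are commutations, then either the frame is hyperbolic, or it contains the grid of Goldblatt and Jackson and already \textsf{SDPDL} is $\Pi^1_1$-complete. One can decide which case holds (Theorem \ref{thm:comm}).
\end{itemize}
The same theorems classify idempotent programs subject to braid relations (Corollary \ref{cor:cox}), and this answers the opening question. Take three total deterministic programs, with the six laws
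\begin{equation}\label{eq:six}
a\comp a=a,\qquad a\comp b\comp a\comp b=b\comp a\comp b\comp a\qquad(a\neq b).
\end{equation}
The set of \textsf{SDPDL} formulas that follow from these laws is decidable, while the corresponding set of \textsf{DPDL} formulas is $\Pi^1_1$-complete.

The decidability proof compares two rates of growth. The evaluation of a strict formula spreads only polynomially, an observation that goes back to Halpern and Reif. In a hyperbolic frame, any $2^j$ states forming a connected set at roughly the same depth descend from boundedly many states only $O(j)$ steps earlier. So a strict formula cannot fill such a set when $j$ is large, and the part of the frame that it sees is close to a tree even if the frame is not.

\section{Program constructions and laws}
Let $A$ be a finite set of atomic programs. The formulas and the \emph{well structured} programs of \textsf{SDIPDL} are given by
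\begin{align*}
\varphi&::=P\mid\top\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle p\rangle\varphi\mid p\bowtie p,\\
p&::=a\mid\varphi?\mid p\comp p\mid\If\varphi\Then p\Else p\mid\while\varphi\Do p,
\end{align*}
where $P$ is a propositional variable and $a\in A$. Atomic programs denote partial functions, and hence so do all these programs. The formula $p\bowtie q$ holds at a state when $p$ and $q$ have the same set of results there. For deterministic programs it is interdefinable with intersection \cite{GJ}. Omitting $\bowtie$ gives \textsf{SDPDL}. Adding $\cup$ and ${}^*$ to \textsf{SDPDL} gives \textsf{DPDL}, and in \textsf{DIPDL} we allow all of $\cup$, ${}^*$, $\cap$ and $\bowtie$. As in \cite{GJ}, modalities for the iteration of a single well structured program are available in the strict logics:
\[
[p^*]\varphi=[\while\varphi\Do p]\bot,\qquad
\langle p^*\rangle\varphi=\langle\while\neg\varphi\Do p\rangle\top.
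\]
We identify a word over $A$ with the composite of its letters.

A \emph{system} consists of the following data.
\begin{itemize}
\item A finite symmetric set of \emph{laws} $(u,v)$, where $u,v\in A^+$ have equal length. We write $\equiv$ for the congruence they generate, and fix a bound $r\geq1$ on their lengths.
\item A nonempty regular language $L\subseteq A^*$ of permitted sequences, closed under prefixes and under $\equiv$. The choice $L=A^*$ is allowed.
\end{itemize}
The \emph{free frame} $\Gamma$ has as vertices the classes $[w]$ for $w\in L$, with $[w]a=[wa]$ defined precisely when $wa\in L$. Its root is $o=[\varepsilon]$, and the \emph{level} $|x|$ of a vertex is the length of its words. We write $(x,a)$ for the edge from $x$ to $xa$, and call $x$ an \emph{ancestor} of every $xw$ that is defined, including $x$ itself. The system is \emph{injective} if $xa=ya$ implies $x=y$. In that case every vertex meets at most $2|A|$ edges.

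Take the minimal automaton of $L$ with its dead state removed. Equivalent words lead to the same state, so each vertex has a \emph{control state}, which determines the letters defined at it. Distance, connectedness and tree-width always refer to the underlying undirected graph.

A formula is \emph{valid on $\Gamma$} if it holds at $o$ under every valuation of the variables by sets of vertices. Satisfiability is defined dually. In all four logics validity on $\Gamma$ is $\Pi^1_1$, because $\Gamma$ is computable and the truth sets of the subformulas are related by arithmetical conditions.

Suppose that $L=A^*$, and consider any model whose atomic programs are total functions obeying the laws. For each of its states $s$, the map $[w]\mapsto sw$ pulls the valuation back to $\Gamma$ and preserves the truth of \textsf{DPDL} formulas. So for \textsf{SDPDL} and \textsf{DPDL}, validity on $\Gamma$ is validity in all such models. With $\bowtie$ this is no longer so, and our decidability results for $\bowtie$ concern the free frame.

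\section{Tilings, counters and trees}
We use three known results.
\begin{itemize}
\item {\bf Fact 1} \cite{har,GJ}. It is $\Sigma^1_1$-hard to determine whether a finite set of square tiles can tile $\omega\times\omega$ with a given tile at the origin, and with tiles from a given subset occurring infinitely often on the diagonal.
\item {\bf Fact 2} \cite{AH}. A \emph{counter machine} is a finite directed graph with an initial node, each of whose transitions increments a counter, decrements a positive counter, or checks that a counter is zero. It is $\Sigma^1_1$-hard to determine whether a machine with two counters, both initially zero, has a run that uses transitions from a given marked set infinitely often. We call such a run \emph{recurring}.
\item {\bf Fact 3} \cite{cou}. Given $k$ and a monadic second order sentence about labelled graphs, one can decide whether the sentence has a finite or countable model of tree-width at most $k$.
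\end{itemize}

A \emph{grid} in $\Gamma$ is a triple of words $w,u,v$ such that $uv\equiv vu$, and the words $wu^iv^j$ for $i,j\geq0$ lie in $L$ and are pairwise inequivalent. The next lemma is the tiling argument of \cite{GJ}, with the grid supplied by the frame.

\begin{lem}\label{lem:grid}
If $\Gamma$ has a grid, then validity of \textsf{SDPDL} on $\Gamma$ is $\Pi^1_1$-hard.
\end{lem}
\begin{proof}
Take a variable for each tile. Let $\tau$ say that exactly one tile is present and that the tiles reached by $u$ and $v$ match it horizontally and vertically. Let $\alpha$ name the origin tile, and let $\nu$ be the disjunction of the tiles in the given subset. Then
\[
\langle w\rangle\bigl(\alpha\wedge[u^*][v^*]\tau\wedge[(u\comp v)^*]\langle(u\comp v)^*\rangle\nu\bigr)
\]
holds at $o$ precisely when the valuation on the vertices $[wu^iv^j]$ is a tiling as in Fact~1.
\end{proof}

Let $d$ be the distance in $\Gamma$, so that $d(o,x)=|x|$. The \emph{Gromov product} of two vertices is
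\[
\gp{x}{y}=\tfrac12\bigl(|x|+|y|-d(x,y)\bigr).
\]
It is nonnegative, and equals $|x|$ when $x$ is an ancestor of $y$. Following \cite{gro}, we call $\Gamma$ \emph{hyperbolic} if there is a positive integer $\delta$ with
\[
\gp{x}{z}\geq\min\{\gp{x}{y},\gp{y}{z}\}-\delta
\]
for all vertices $x,y,z$. Repeatedly halving a sequence of vertices then gives
\begin{equation}\label{eq:chain}
\gp{x_0}{x_m}\geq\min_{i<m}\gp{x_i}{x_{i+1}}-j\delta\qquad\text{whenever }1\leq m\leq2^j.
\end{equation}

\section{Main argument}
Fix an injective system and an \textsf{SDIPDL} formula $\varphi$. An \emph{ideal} is a nonempty set of vertices of $\Gamma$ closed under taking ancestors, regarded as an induced subframe. We first describe ideals in monadic logic and give them tree decompositions. We then show that, on a hyperbolic frame, the truth of $\varphi$ is settled within an ideal of bounded tree-width.

{\bf Step 0.} Recognising ideals. Consider a structure $Y$ with a root $o$, a partial function for each letter, and a control state at each vertex. Call edges $(y,a)$ and $(z,b)$ \emph{linked} if there are a law $(ua,vb)$ and a vertex $x$ with $xu=y$ and $xv=z$. The following conditions are expressible in monadic second order logic.
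\begin{enumerate}
\item[(I1)] Every vertex is reachable from $o$, and no edge enters $o$.
\item[(I2)] The root has the initial control state, and each edge follows a transition of the automaton.
\item[(I3)] If $(u,v)$ is a law and $yu$ is defined, then $yv$ is defined and equals $yu$.
\item[(I4)] Any two edges with the same target are joined by a sequence of linked edges.
\end{enumerate}

\begin{lem}\label{lem:ideal}
Up to isomorphism, the structures satisfying \textup{(I1)--(I4)} are the ideals of $\Gamma$.
\end{lem}
\begin{proof}
An ideal clearly satisfies (I1)--(I3). For (I4), follow a derivation of $wa\equiv w'b$. A replacement that avoids the last letter leaves the last edge unchanged, and any other replacement changes it to a linked edge. All the vertices involved are ancestors of $[wa]$.

Conversely, let $Y$ satisfy the conditions and let $K$ be the set of words $w$ for which $ow$ is defined. By (I2) and (I3), $K$ is a subset of $L$ closed under prefixes and $\equiv$, and equivalent words reach the same vertex. It remains to show that $ow=ow'$ implies $w\equiv w'$. We use induction on $|w|$.

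If either word is empty then so is the other, by (I1). Otherwise write $w=w_0a$ and $w'=w''b$, and take linked edges $(y_0,a_0),\dots,(y_m,a_m)$ leading from $(ow_0,a)$ to $(ow'',b)$. Suppose we have a word $w_i$ of length $|w_0|$ with $ow_i=y_i$ and $w_ia_i\equiv w$. Let the law $(ua_i,va_{i+1})$ and the vertex $os$ witness the next link. The induction hypothesis gives $su\equiv w_i$, so $w_{i+1}=sv$ has the corresponding properties for $i+1$. One more use of the induction hypothesis gives $w_m\equiv w''$, and hence $w\equiv w'$.
\end{proof}

{\bf Step 1.} Decomposing ideals. The $n$th \emph{slab} of an ideal $Y$ is the subgraph induced on the levels $n,\dots,n+r$, and its connected components are \emph{blocks}. These play the part of the frontiers of \cite{MS} and the clusters of \cite{CC}. Every block of the $n$th slab is finite and contains a vertex of level $n$.

Let $B$ be a block of slab $n+1$. By (I4), any two predecessors of a vertex of level $n+r+1$ are connected within the levels $n+1,\dots,n+r$. So $B$ remains connected when its vertices of level $n+r+1$ are deleted. What remains lies in a unique block of slab $n$, which we call the \emph{parent} of $B$. Slab $0$ is connected, so the blocks form a finitely branching tree.

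Each edge lies in a block, and the blocks containing a given vertex form a path in this tree. We therefore have a tree decomposition, which proves the following.

\begin{lem}\label{lem:width}
If all blocks of an ideal have at most $k$ vertices, then its tree-width is less than $k$.\qed
\end{lem}

{\bf Step 2.} Following the evaluation. For each occurrence in $\varphi$ of a subformula $\langle p\rangle\psi$ or $p\bowtie q$, draw the usual flowchart of $p$, or the two flowcharts of $p$ and $q$. A control point of a flowchart performs an atomic program, branches on a test, exits or aborts. The tests count as proper subformulas.

A \emph{task} is an occurrence of a subformula or one of these control points. Let $N$ be the number of tasks. Give them ranks in $\{1,\dots,h\}$ so that a formula ranks above its proper subformulas, and the control points belonging to it share a single rank, below its own and above theirs.

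A \emph{configuration} is a pair consisting of a vertex and a task. Given a valuation, draw the following arrows between configurations.
\begin{itemize}
\item A negation or conjunction at $x$ points to its immediate subformulas at $x$.
\item A formula $\langle p\rangle\psi$ or $p\bowtie q$ at $x$ points to the entries of its flowcharts at $x$.
\item A control point performing $a$ at $x$ points to the next control point at $xa$, provided that $xa$ is defined.
\item A control point testing $\psi$ at $x$ points to $(x,\psi)$, and to the control point at $x$ selected by the truth value of $\psi$ there.
\item The exit belonging to $\langle p\rangle\psi$, at $x$, points to $(x,\psi)$.
\end{itemize}
The \emph{evaluation} of $\varphi$ is the set of configurations reachable from $(o,\varphi)$.

\begin{lem}\label{lem:growth}
From a configuration at level $m$, at most $(3N(t+1))^h$ configurations at levels up to $m+t$ can be reached.
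\end{lem}
\begin{proof}
At most two arrows leave a configuration. Neither increases the rank, and at most one preserves it. The arrows preserving the rank thus trace a single path, which visits at most one vertex on each level. On the levels in question this path contains at most $M=N(t+1)$ configurations. If $g(\rho)$ is the maximum count for starting ranks at most $\rho$, then $g(0)=0$ and $g(\rho)\leq M(1+2g(\rho-1))$. Hence $g(\rho)\leq(3M)^\rho$.
\end{proof}

A valuation on $\Gamma$ restricts to any ideal $Y$, so $\varphi$ has one evaluation in $\Gamma$ and another in $Y$. Say that one of these is \emph{confined} to $Y$ if, whenever it contains a control point performing $a$ at $x$ and $xa$ is defined in $\Gamma$, we have $xa\in Y$.

\begin{lem}\label{lem:confined}
If either evaluation is confined to $Y$, then the two evaluations coincide, and $\varphi$ has the same truth value at $o$ in $\Gamma$ and in $Y$.
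\end{lem}
\begin{proof}
All vertices of the confined evaluation lie in $Y$. We show by induction on rank that each of its configurations has the same outgoing arrows in both models, and the same truth value if its task is a formula.

For a control point performing an atomic program, this is the definition of confinement. For a test it follows from the induction hypothesis, since the tested formula is also reached and has lower rank. Exits, aborts, variables and Boolean connectives are immediate.

For $\langle p\rangle\psi$ and $p\bowtie q$, the runs of the flowcharts consist of reached configurations of lower rank. They are therefore the same finite or infinite sequences in both models. In particular they have the same results, and in the first case $\psi$ has the same truth value at the result.
\end{proof}

{\bf Step 3.} Bounding the blocks. Now assume that $\Gamma$ is hyperbolic with constant $\delta$. Put $D=2|A|+1$, so that a ball of radius $s$ has at most $D^s$ vertices. Compute an integer $j\geq1$ with
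\begin{equation}\label{eq:j}
2^j>D^{8\delta}\,N\,\bigl(3N(j\delta+r+1)\bigr)^h.
\end{equation}
One exists because the right side is a polynomial in $j$.

\begin{lem}\label{lem:key}
Take any valuation on $\Gamma$. Let $X$ be the set of vertices in the evaluation of $\varphi$, and let $Y$ be the ideal of all ancestors of members of $X$. Then every block of $Y$ has fewer than $2^j$ vertices.
\end{lem}
\begin{proof}
Otherwise some slab of $Y$, say the $n$th, contains a connected set $B$ of exactly $2^j$ vertices. Adjacent vertices of $B$ have Gromov product at least $n$, so \eqref{eq:chain} gives
\begin{equation}\label{eq:close}
\gp{y}{y'}\geq n-j\delta\qquad(y,y'\in B).
\end{equation}

Each $y\in B$ is an ancestor of some $z\in X$. On its way to $z$ the evaluation passes through a vertex $\hat y\in X$ of level $|y|$. Both $y$ and $\hat y$ are ancestors of $z$, so $\gp{y}{\hat y}\geq|y|-\delta$, that is, $d(y,\hat y)\leq2\delta$. There are consequently at least $2^j/D^{2\delta}$ distinct vertices $\hat y$.

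Let $m=\max\{0,n-j\delta\}$. For each $y\in B$, some configuration at $\hat y$ is reachable from a configuration at a vertex $x_y$ of level $m$, and $x_y$ is an ancestor of $\hat y$. In the sequence
\[
x_y,\ \hat y,\ y,\ y',\ \hat y',\ x_{y'}
\]
each consecutive pair has Gromov product at least $m$, by \eqref{eq:close} and the preceding paragraph. Thus \eqref{eq:chain} gives $\gp{x_y}{x_{y'}}\geq m-3\delta$, that is, $d(x_y,x_{y'})\leq6\delta$.

It follows that all the vertices $\hat y$ are reached from at most $D^{6\delta}N$ configurations at level $m$. Their levels are at most $n+r\leq m+j\delta+r$. By Lemma \ref{lem:growth} there are at most $D^{6\delta}N(3N(j\delta+r+1))^h$ of them, contrary to \eqref{eq:j}.
\end{proof}

\begin{thm}\label{thm:main}
Let $\Gamma$ be the free frame of an injective system. If $\Gamma$ is hyperbolic, then validity of \textsf{SDIPDL} on $\Gamma$ is decidable. The algorithm is uniform in the system and the hyperbolicity constant.
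\end{thm}
\begin{proof}
We decide satisfiability. Given $\varphi$, write a monadic second order sentence $\theta$, about a structure $Y$ with a valuation, asserting that
\begin{enumerate}
\item the letters are partial functions and (I1)--(I4) hold;
\item $\varphi$ is true at the root;
\item whenever the evaluation in $Y$ contains a control point performing $a$ at $x$, and the control state of $x$ permits $a$, there is an $a$-edge leaving $x$.
\end{enumerate}
For (2), use the standard translation of formulas and programs, with transitive closure for loops and equality of vertices for $\bowtie$. For (3), represent the evaluation by $N$ sets of vertices, least subject to containing $(o,\varphi)$ and being closed under the arrows. With $j$ as in \eqref{eq:j}, we claim that $\varphi$ is satisfiable on $\Gamma$ if and only if $\theta$ has a finite or countable model of tree-width at most $2^j$.

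By Lemma \ref{lem:ideal}, a model of $\theta$ is an ideal with a valuation. Extend the valuation to $\Gamma$ arbitrarily. Condition (3) says that the evaluation in the ideal is confined, so Lemma \ref{lem:confined} makes $\varphi$ true at the root of $\Gamma$.

Conversely, take a valuation satisfying $\varphi$ on $\Gamma$, and let $Y$ be the ideal of Lemma~\ref{lem:key}. The evaluation in $\Gamma$ is confined to $Y$. Hence $Y$ satisfies $\theta$ by Lemmas \ref{lem:ideal} and \ref{lem:confined}, and its tree-width is less than $2^j$ by Lemmas \ref{lem:width} and \ref{lem:key}. This proves the claim, and Fact 3 supplies the algorithm.
\end{proof}

\section{Unrestricted programs}
Write $\Box$ for the modality $[(\bigcup_{a\in A}a)^*]$. We now show that a single use of $\Box$ is enough for high undecidability whenever the frame is not close to a tree. Fix an injective system, and suppose that the blocks of $\Gamma$ itself have unbounded size. Hyperbolicity is not assumed. We simulate a counter machine, performing one transition per level and representing each counter by a number of tokens on that level.

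{\bf Step 0.} Finding room. For any branch $B_0,B_1,\dots$ of the tree of blocks, let $V_n$ be the set of vertices of $B_n$ at level $n$. Since $V_{n+1}\subseteq B_n$,
\begin{equation}\label{eq:pred}
\text{every predecessor of a vertex of $V_{n+1}$ lies in $V_n$.}
\end{equation}

\begin{lem}\label{lem:branch}
There is a branch along which $|V_n|\to\infty$.
\end{lem}
\begin{proof}
The \emph{type} of a block is its isomorphism class, with letters, control states and relative levels recorded. There are finitely many types of each size, so infinitely many types occur.

The type of a block $B$ of slab $n$ determines the types of its children. Indeed, form the pairs $(y,a)$ with $y\in B$ of level $n+r$ and $a$ permitted at $y$. By (I3) and (I4), their targets correspond to the classes of the equivalence generated by linking, and every link is witnessed inside $B$. The children are the components of the graph obtained by adding these targets to $B$ and deleting level $n$.

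Call a block \emph{early} if its type occurs in no earlier slab. There are infinitely many early blocks, and by the last paragraph the parent of an early block is early. K\"onig's lemma gives a branch of early blocks. Their types are distinct, so $|B_n|\to\infty$. Every vertex of $B_n$ has an ancestor in $V_n$, so $|B_n|\leq(r+1)|A|^r|V_n|$.
\end{proof}

{\bf Step 1.} Looking back one step. Our conditions will mention the predecessors of a vertex, although the logic has no converse. The difficulty is to stop a valuation from claiming a predecessor that does not exist.

By injectivity, a word over $A\cup A^{-1}$ describes at most one walk from each vertex. Take a variable $Q_w$ for every such word of length at most $2r|A|$, intended to say that the walk exists. For $a,b\in A$, let $Z(a,b)$ consist of the words
\[
u_1^{-1}v_1\cdots u_m^{-1}v_m\qquad(0\leq m<|A|)
\]
for which there are letters $a=a_0,\dots,a_m=b$ making each $(u_ia_{i-1},v_ia_i)$ a law. By (I3), (I4) and injectivity, an existing vertex $xa$ has an incoming $b$-edge exactly when some walk in $Z(a,b)$ exists from $x$.

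Require every $Q_{a^{-1}}$ to be false at the root, and require the following everywhere, for all letters and all words within the length bound:
\begin{gather*}
Q_{aw}\rightarrow\langle a\rangle Q_w,\qquad
Q_{a^{-1}w}\rightarrow Q_{a^{-1}},\qquad
\langle a\rangle Q_{a^{-1}w}\rightarrow Q_w,\\
\langle a\rangle Q_{b^{-1}}\rightarrow\bigvee_{w\in Z(a,b)}Q_w.
\end{gather*}
The intended valuation meets these requirements.

Conversely, they force $Q_{b^{-1}}$ to hold only at vertices with an incoming $b$-edge. This is true on level $0$. Assume it up to level $n$, and let $Q_{b^{-1}}$ hold at $xa$, where $|x|=n$. Then $Q_w$ holds at $x$ for some $w\in Z(a,b)$. No prefix of $w$ has more positive than inverse letters, so following $w$ never takes us above level $n$. The first three implications and the induction hypothesis let us follow it one letter at a time, with the variable for the remaining suffix true at each stage. Thus the walk exists, as required.

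We may now use $\langle a^{-1}\rangle\psi$ as an abbreviation for a fresh variable $R$, subject everywhere to
\[
R\rightarrow Q_{a^{-1}},\qquad\psi\rightarrow[a]R,\qquad\neg\psi\rightarrow[a]\neg R.
\]
So we can impose any Boolean condition on the labels of a vertex and its neighbours.

We can also give each slab its own labelling from a finite set. A vertex stores $r+1$ labels, the $i$th belonging to the slab that begins $i$ levels below it, and the label of an edge is stored at its source. Labels that would belong to slabs of negative index are ignored; setting them to zero satisfies all the conditions below.

{\bf Step 2.} Preparing the machine. Let $\mathcal M$ be a machine as in Fact 2, and add a third counter $e$. A \emph{refresh} treats each original counter $c$ in turn. It transfers $c$ to $e$ one unit at a time, decrementing before incrementing, and checks that $c=0$. It then transfers $e$ back to $c$ in the same way and checks that $e=0$. If the counters sum to $k$, a refresh takes $4k+4$ transitions and restores their values.

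Let $\mathcal M'$ behave like $\mathcal M$, except that before each transition of $\mathcal M$ it performs any positive number of refreshes. Only the copies of marked transitions of $\mathcal M$ are marked. Then $\mathcal M'$ has a recurring run exactly when $\mathcal M$ does.

{\bf Step 3.} Describing a run. Let $\gamma$ impose the requirements of Step 1 together with the following.
\begin{enumerate}
\item[(C1)] The root is a \emph{leader}. Every leader selects exactly one outgoing edge, and the other leaders are exactly the targets of these edges. Each leader carries a transition of $\mathcal M'$, and successive leaders spell a path from the initial node. From every leader, the selected edges lead to a marked transition.
\item[(C2)] For each counter $c$, some vertices are \emph{$c$-tokens}, and some edges between $c$-tokens are \emph{$c$-edges}. At most one $c$-edge enters any vertex, and at most one leaves it. A $c$-token with none entering is a \emph{birth}, and one with none leaving is a \emph{death}. From every $c$-token, the $c$-edges lead to a death.
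\item[(C3)] For each $c$ and $n$, the edges of slab $n$ carry a flow with values in $\{-1,0,1\}$. Its net outflow is zero at vertices above level $n$. At level $n$ it is the indicator of being a birth for $c$, minus the indicator of being a leader that increments $c$. A second flow relates deaths to decrements in the same way.
\item[(C4)] For each $c$ and $n$, the vertices of slab $n$ carry a bit that is equal at the two ends of each edge of the slab. The bit is $1$ at the leader of level $n$ if that leader checks $c=0$. It is $0$ at every $c$-token of level $n$.
\end{enumerate}
The last sentences of (C1) and (C2) assert the termination of \texttt{while} loops that follow the chosen edges. Everything else is local. So $\gamma$ has the form $\alpha\wedge\Box\beta$, with $\alpha$ and $\beta$ in \textsf{SDPDL}.

\begin{lem}\label{lem:machine}
The formula $\gamma$ is satisfiable on $\Gamma$ if and only if $\mathcal M$ has a recurring run.
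\end{lem}
\begin{proof}
Suppose that $\gamma$ holds. By (C1) there is one leader on each level. The blocks of slab $n$ containing the leader of level $n$ form a branch; let $V_n$ refer to this branch.

Sum the net outflow in (C3) over any block. As the block is finite, the sum is zero. Hence level $n$ has exactly one birth for $c$ if its leader increments $c$, and none otherwise. The same holds for deaths and decrements, and every death at level $n$ lies in $V_n$. Each token leads to a death, so \eqref{eq:pred} shows that all tokens of level $n$ lie in $V_n$.

The number of $c$-edges entering level $n$ is the number of earlier increments of $c$ minus the number of earlier decrements. This difference is therefore never negative. By (C4) it is zero whenever the leader of level $n$ checks $c=0$. So the leaders spell a run of $\mathcal M'$, and the run is recurring by (C1).

For the converse, take the branch of Lemma \ref{lem:branch}. Choose one incoming edge for each vertex of $\bigcup_nV_n$ other than the root. By \eqref{eq:pred} these edges form a tree $T$ on $\bigcup_nV_n$. At least $|V_{n+t}|/|A|^t$ vertices of $V_n$ begin a directed path of length $t$ in $T$. For each $k\geq1$ we can thus choose $n_k$ so that, for all $n\geq n_k$, at least $k$ vertices of $V_n$ begin such a path of length $8k+13$.

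Given a recurring run of $\mathcal M$, form a run of $\mathcal M'$ with enough refreshes that the $k$th transition of $\mathcal M$ occurs no earlier than time $n_k$. Call that transition, together with the refreshes immediately following it, \emph{stage $k$}. During stage $k$ the counters sum to at most $k$. Before stage $1$ no counter is incremented.

Regard each increment as creating a unit, and each decrement as removing some unit of the same counter. Every unit present at the start of a refresh is removed during it. A unit created in stage $k$ therefore survives for at most
\[
(4k+4)+1+(4k+8)=8k+13
\]
transitions.

Place the leaders along an infinite path of $T$. When a unit is created at time $n$ in stage $k$, at most $k-1$ vertices of $V_n$ are occupied by other units. Start the new unit at an unoccupied vertex that begins a path of length $8k+13$ in $T$, and move it along that path until it is removed. Paths of $T$ that differ on one level do not meet on later levels, so this gives (C2).

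For (C3), send a unit flow along a simple path in $B_n$ from the birth or death to the leader, using the value $-1$ on edges traversed backwards. For (C4), put the bit equal to $1$ throughout $B_n$ when the leader checks $c=0$. Make all other flows and bits zero, and give the variables of Step 1 their intended values. Then $\gamma$ holds.
\end{proof}

\begin{thm}\label{thm:full}
Let $\Gamma$ be the free frame of an injective system. If $\Gamma$ has finite tree-width, then validity on $\Gamma$ is decidable for \textsf{DPDL} and \textsf{DIPDL}. Otherwise it is $\Pi^1_1$-complete for both.
\end{thm}
\begin{proof}
By Lemma \ref{lem:ideal}, $\Gamma$ is characterised by (I1)--(I4) and the presence of every edge that the control states permit. All constructions of \textsf{DIPDL} translate into monadic second order logic, so Fact 3 applies when the tree-width is finite. When it is infinite, Lemma \ref{lem:width} shows that the blocks have unbounded size. Lemma \ref{lem:machine} and Fact 2 then make satisfiability $\Sigma^1_1$-hard.
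\end{proof}

\section{Commuting and idempotent programs}
A \emph{commutation system} is a system whose laws all have the form $(ab,ba)$ with $a\neq b$. The firing sequences of a finite safe Petri net give an example, with transitions commuting when they involve disjoint sets of places. Call two words \emph{independent} if $(ab,ba)$ is a law for every letter $a$ of one and $b$ of the other. Independent words have no letter in common.

We need two standard properties of such congruences \cite{DR}. They are cancellative, so commutation systems are injective. They also satisfy Levi's lemma: if $pp'\equiv qq'$, then there are words $w,u,v,z$, with $u$ and $v$ independent, such that
\[
p\equiv wu,\qquad p'\equiv vz,\qquad q\equiv wv,\qquad q'\equiv uz.
\]
The relationship between hyperbolicity and grids in the next theorem is familiar from the theory of median graphs (see \cite{CC}). We include the short argument.

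\begin{thm}\label{thm:comm}
For the free frame $\Gamma$ of a commutation system, the following are equivalent:
\begin{enumerate}
\item validity of \textsf{SDIPDL} on $\Gamma$ is decidable;
\item there are no words $w,u,v$, with $u,v$ nonempty and independent, such that $wu^*v^*\subseteq L$;
\item $\Gamma$ is hyperbolic.
\end{enumerate}
If these conditions fail, then validity on $\Gamma$ is $\Pi^1_1$-complete for both \textsf{SDPDL} and \textsf{SDIPDL}. One can decide from the system whether they hold.
\end{thm}
\begin{proof}
Words as in (2) form a grid, since counting letters distinguishes the words $wu^iv^j$. So Lemma \ref{lem:grid} gives the hardness assertion and $1\Rightarrow2$. Theorem \ref{thm:main} gives $3\Rightarrow1$.

Let $s$ be the number of control states. Suppose that $wuv\in L$, where $u,v$ are independent and have length at least $s$. By pumping, we can write $u=u_0u_1u_2$ and $v=v_0v_1v_2$ with $u_1,v_1$ nonempty and $wu_0u_1^iu_2v_0v_1^j\in L$ for all $i,j$. Commuting letters and taking prefixes yields $wu_0v_0u_1^*v_1^*\subseteq L$, so (2) fails. Conversely, a failure of (2) provides such a word $wuv$ with $|u|=|v|=s$, and we can shorten $w$ to length less than $s$ without changing its control state. Thus (2) is decidable.

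Now assume (2). If a path contains $y,x,z$ consecutively, where $x=ya=zb$ and $y\neq z$, then Levi's lemma gives a common predecessor of $y$ and $z$, which can replace $x$. So a shortest path with the least possible sum of levels first descends and then ascends. It follows that $\gp{x}{y}$ is the greatest level of a common ancestor of $x$ and $y$.

Given $x,y,z$, take such highest common ancestors $[p]$ of $x,y$ and $[q]$ of $y,z$. Both are ancestors of $y$, so Levi's lemma gives $p\equiv wu$ and $q\equiv wv$, with $u,v$ independent and $wuv\in L$. By the pumping argument, one of $u,v$ has length less than $s$. As $[w]$ is an ancestor of both $x$ and $z$,
\[
\gp{x}{z}\geq|w|\geq\min\{\gp{x}{y},\gp{y}{z}\}-s.
\]
This proves $2\Rightarrow3$.
\end{proof}

Our last application uses laws other than commutations. Let $(W,A)$ be a Coxeter system with $A$ finite, and let $m_{ab}$ be the order of $ab$ in $W$. Impose on the atomic programs the laws $aa=a$, together with the \emph{braid laws}
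\[
aba\cdots=bab\cdots\qquad(\text{$m_{ab}$ letters on each side})
\]
for all $a\neq b$ with $m_{ab}$ finite. The free frame $H$ of these laws is the monoid they present, acting on itself by right multiplication and rooted at the identity.

\begin{cor}\label{cor:cox}
Validity on $H$ is decidable for \textsf{SDPDL} and \textsf{SDIPDL} if $W$ is hyperbolic, and for \textsf{DPDL} and \textsf{DIPDL} if $W$ is virtually free. In every other case it is $\Pi^1_1$-complete. For \textsf{SDPDL} and \textsf{DPDL}, the same classification holds for validity in all models whose atomic programs are total functions obeying the laws.
\end{cor}
\begin{proof}
The reduced words of $W$ form a regular language $L$, and two reduced words represent the same element exactly when they are related by braid laws \cite[Theorems 4.8.3 and 3.3.1]{BB}. So $L$ and the braid laws form an injective system. Its free frame $\Gamma$ is the Cayley graph of $W$, directed away from the identity. This graph has finite tree-width exactly when $W$ is virtually free \cite{KL}.

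The frame $H$ is obtained from $\Gamma$ by letting $a$ fix each vertex at which it was undefined; this is the multiplication rule of the $0$-Hecke monoid (see \cite[Section 7.1]{hum}). Replacing each $a$ by $\If\langle a\rangle\top\Then a\Else\top?$ therefore reduces validity on $H$ to validity on $\Gamma$. With Theorems \ref{thm:main} and \ref{thm:full}, this gives all the upper bounds.

For \textsf{DPDL} there is also a reduction in the other direction. Use fresh variables to label each vertex of $H$ with one control state. Require the initial state at the root, and use $\Box$ to require that each letter permitted by a label leads to the appropriate next label. By induction on levels the labelling is the correct one. Now precede each atomic program in the given formula by the test that the label permits it. This transfers the hardness in Theorem \ref{thm:full} to $H$.

Finally, suppose that $W$ is not hyperbolic. By Moussong's theorem \cite[Section 12.6]{dav}, some standard parabolic subgroup is either a direct product of two infinite standard parabolic subgroups, or an irreducible affine group of rank at least $3$. Lengths in this subgroup agree with lengths in $W$.

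In the first case, pumping in each factor gives nonempty words $u,v$ all of whose powers are reduced, and $\varepsilon,u,v$ is a grid. In the second case, the translation by a lattice vector $\lambda$ has length $\sum_{\alpha>0}|\langle\lambda,\alpha\rangle|$, summed over the positive roots of the finite root system. Indeed, this counts the reflecting hyperplanes separating an alcove from its translate \cite[Chapter 4]{hum}. Length is therefore additive on dominant translations, and reduced words $u,v$ for two linearly independent dominant translations again give a grid. The formula of Lemma \ref{lem:grid} follows only edges of $\Gamma$, so that lemma applies to $H$ as well.

The last assertion follows by pulling valuations back to $H$, as in Section 2.
\end{proof}

For the laws \eqref{eq:six}, the group $W$ is generated by the reflections in the sides of a hyperbolic triangle with all angles $\pi/4$. It is hyperbolic and not virtually free, which gives the separation announced in the introduction. The right-angled pentagon gives another example: five idempotent programs arranged in a cycle, each commuting with its two neighbours.

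We have proved that hyperbolicity is necessary for decidability of the strict logic only for the two families in this section, and do not claim this for arbitrary systems. Lemma \ref{lem:growth} also depends on computations never moving back towards the root. The argument therefore does not cover converse or invertible atomic programs, and does not settle the question of Aubrun and Bitar \cite{AB} whether a group can have decidable snake problem and undecidable domino problem.

\end{document}
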